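# Extrapolation Limits of Nonparametric Maximum Likelihood for Mixture of Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Guntuboyina showed that the nonparametric maximum likelihood estimator (NPMLE) for a mixture of linear regressions, constrained to a ball, has nearly parametric squared Hellinger error on average over the design. We determine how far this extends to prediction at a given point and to the unconstrained estimator. We assume a known noise level, a compactly supported mixing distribution, an intercept, and a fixed number of regressors with density bounded above and below on the cube $[-1,1]^d$. Inside the cube, the constraint can be removed and the nearly parametric rate holds uniformly. At a fixed point of sup-norm $\lambda>1$, the minimax risk over mixing distributions on a fixed ball is $n^{-1}\exp\{(2\operatorname{arccosh}\lambda+o(1))\log n/\log\log n\}$, which the constrained NPMLE attains. The unconstrained NPMLE is polynomially worse: its worst-case risk is $n^{-(1+\lambda^{-2})/2+o(1)}$. It incurs this error with probability tending to one when the data come from a single linear regression, because it then fits spurious components at the sparse mixture detection boundary.

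**Keywords:** detection boundary, extrapolation, Hellinger error, minimax lower bound, mixture of regressions, nonparametric maximum likelihood estimator (NPMLE)

## 1 Introduction

### 1.1 Prediction in mixture of regressions

Let $\phi$ be the standard normal density and let $\sigma>0$ be known. A probability measure $G$ on $\mathbb R^p$ determines the conditional densities
$$f^G_x(y)=\int\frac1\sigma\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,dG(\beta).$$
We observe independent pairs $(x_i,y_i)$, $1\le i\le n$, where $x_i\sim\mu$ and $y_i$ has conditional density $f^*_{x_i}:=f^{G^*}_{x_i}$. An NPMLE over $K\subseteq\mathbb R^p$ is any
$$\hat G\in\arg\max_{G\text{ supported on }K}\ \sum_{i=1}^n\log f^G_{x_i}(y_i).\tag{1.1}$$
Accuracy is measured by $\mathfrak H^2(f,g)=\int(\sqrt f-\sqrt g)^2dy$.

Jiang and Guntuboyina (2021) proved that (1.1) has a solution when $K$ is compact and also when $K=\mathbb R^p$. The second choice is attractive because it needs no prior bound on the coefficients. Their error bounds, however, are proved for a ball $K$ containing the support of $G^*$. For such $K$, the design average of $\mathfrak H^2(f_x^{\hat G},f^*_x)$ is $O(n^{-1}(\log n)^{p+1})$.

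A fitted mixture also predicts at regressors that the design never visits. In Section 4.3 of their paper, Jiang and Guntuboyina draw the regressor from $(-3,3)$ and examine the prediction at $5$. This suggests two questions. Can a nearly parametric rate hold at such a point? Does the choice of $K$ matter there?

### 1.2 Related work

For Gaussian location mixtures, removing the support constraint costs little. The unconstrained NPMLE has nearly parametric Hellinger risk (Zhang, 2009), and it is minimax rate optimal over sub-Gaussian mixing distributions (Wang and Li, 2026). Han et al. (2026) proved local Hellinger bounds for it. They also showed that its Poisson version is nearly optimal for extrapolating the number of unseen species. The minimax rate for compactly supported univariate mixing distributions was found by Chen and Wu (2026).

The closest negative results we know are Hartigan's (1985) divergence of the likelihood ratio and Proposition 6.1 of Zhang and Volgushev (2026). They show that, with an unbounded parameter space, parametric behavior fails at a point mass. They do not exhibit a polynomial loss.

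For random coefficient models with bounded regressors, Gaillac and Gautier (2022) studied minimax estimation of the density of $\beta$. Cholaquidis (2026) obtained sharp logarithmic Wasserstein rates from restricted projections, using polynomial inequalities to carry moments to unobserved directions. We use the same device, but our target is the predictive density.

Several other ideas below are borrowed. Hermite expansions and moment matching are standard for Gaussian mixtures (Wu and Yang, 2020; Jung and Gao, 2026), as is Chebyshev's extremal property in analytic extrapolation (Demanet and Townsend, 2019). The detection boundary for sparse normal mixtures, and the second moment method for it, come from Ingster (1997) and Donoho and Jin (2004).

### 1.3 Main results

The following assumption is in force throughout.

**Assumption 1.1.** *The dimension $p=d+1\ge2$ is fixed. The regressor is $x=(1,t)$, where $t$ takes values in $[-1,1]^d$ and has a density bounded above and below by positive constants there.*

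Write $S=\{1\}\times[-1,1]^d$. Fix a target $z=(1,z_1,\dots,z_d)$ and put
$$\lambda=\|z\|_\infty,\qquad \alpha=\tfrac12(1+\lambda^{-2}).$$
The target lies outside $S$ exactly when $\lambda>1$. Let $\mathcal G_R$ be the set of probability measures on the Euclidean ball $\mathrm B_p(0,R)$, with $R>0$ fixed. We obtain the following worst-case squared Hellinger risks over $\mathcal G_R$.

| | $\lambda=1$ (upper bound) | $\lambda>1$ (upper and lower bound) |
|---|---|---|
| Minimax | $n^{-1}(\log n)^C$ | $n^{-1+(2\operatorname{arccosh}\lambda+o(1))/\log\log n}$ |
| NPMLE, $K=\mathrm B_p(0,R)$ | $n^{-1}(\log n)^C$ | $n^{-1+(2\operatorname{arccosh}\lambda+o(1))/\log\log n}$ |
| NPMLE, $K=\mathbb R^p$ | $n^{-1}(\log n)^C$ | $n^{-\alpha+o(1)}$ |

Thus no estimator is parametric up to logarithmic factors at any fixed point outside $S$. Removing the constraint costs at most logarithms inside $S$, but it costs a power of $n$ outside. For a design on $(-3,3)$ and the target $5$, the exponent is $\alpha=0.68$.

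The lower bound in the last row is our main contribution. Its proof locates components that the maximizer in (1.1) fits although the truth does not contain them.

### 1.4 Notation and Organization

Coordinates in $\mathbb R^p$ are indexed by $0,\dots,d$. We write $|\beta|=\sum_i|\beta_i|$, so that
$$|\beta|=\max_{x\in S}|x^\top\beta|,\qquad |z^\top\beta|\le\lambda|\beta|.$$
The maximum is attained at a vertex of $S$. We use $f^G$ also for finite signed measures, and $f^\beta$ when $G=\delta_\beta$. We use $\mathfrak H$ for arbitrary nonnegative integrable functions. The law of $(x_1,y_1)$ is $P$ and the empirical measure is $P_n$. The set $K$ is nonrandom, is compact or equal to $\mathbb R^p$, and may depend on $n$.

Section 2 gives the minimax risk, Section 3 treats large constraint sets, and Section 4 concludes. All proofs are in the appendices.

## 2 Minimax prediction error outside the design

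**Theorem 2.1.** *Let $\lambda>1$, and let $\hat G$ be an NPMLE with $K=\mathrm B_p(0,R)$. Then both*
$$\inf_{\tilde f}\sup_{G^*\in\mathcal G_R}\mathbb E\,\mathfrak H^2(\tilde f,f^*_z)\qquad\text{and}\qquad\sup_{G^*\in\mathcal G_R}\mathbb E\,\mathfrak H^2(f^{\hat G}_z,f^*_z)$$
*are of the form*
$$\frac1n\exp\Big\{\big(2\operatorname{arccosh}\lambda+o(1)\big)\frac{\log n}{\log\log n}\Big\}.$$
*The infimum is over all density estimators.*

The constant depends on neither $R$ nor $\sigma$. The reason is that the sample is informative about roughly the first $\log n/\log\log n$ moments of $x^\top\beta$. The $k$th moment is a polynomial of degree $k$ in $t$, and carrying it to $z$ can multiply its error by about $e^{k\operatorname{arccosh}\lambda}$.

## 3 Bounds on prediction error without the constraint

### 3.1 Upper bounds

**Theorem 3.1.** *Let $G^*\in\mathcal G_R$ be supported on $K$. For large $n$, with probability at least $1-1/n$, every NPMLE over $K$ satisfies the following.*

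*(a) $\sup_{x\in S}\mathfrak H^2(f^{\hat G}_x,f^*_x)\le n^{-1}(\log n)^C$.*

*(b) $\mathfrak H^2(f^{\hat G}_z,f^*_z)\le n^{-\alpha+o(1)}$.*

*(c) If $\sup_{\beta\in K}|\beta|=o(\sqrt{\log n})$, then $\mathfrak H^2(f^{\hat G}_z,f^*_z)\le n^{-1+o(1)}$.*

*The constant $C$, the $o(1)$ terms and the threshold on $n$ are nonrandom and uniform in $G^*$.*

Since $\mathfrak H^2\le2$, the same rates hold in expectation.

### 3.2 A matching lower bound

**Theorem 3.2.** *Let $\lambda>1$ and $G^*=\delta_{\beta^*}$. Suppose that $K\supseteq\mathrm B_p(\beta^*,\sigma\sqrt{2\log n})$, for example $K=\mathbb R^p$. Fix $r\in(0,1/4)$ and $\epsilon>0$. With probability tending to one, every NPMLE over $K$ satisfies*
$$\hat G\big\{\beta:\ z^\top(\beta-\beta^*)\ge(\lambda-\epsilon)\sigma\sqrt{2r\log n}\big\}\ge n^{-1/2-r-\epsilon}\tag{3.1}$$
*and*
$$\mathfrak H^2(f_z^{\hat G},f^*_z)\ge n^{-\alpha-\epsilon}.\tag{3.2}$$

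Together with Theorem 3.1(c), this identifies $\sqrt{\log n}$ as the order of the radius of $K$ at which a polynomial loss appears.

To explain the exponent, consider a component whose mean differs from the truth by at most $\sigma\sqrt{2r\log n}$ on $S$. With weight $n^{-1/2-r}$, it lies on the detection boundary. At $z$, its displacement can be $\lambda$ times larger. The worst case is $r=1/\{2(1+\lambda^2)\}$, which gives $\alpha$.

The difficulty is to show that the NPMLE fits such a component, and that the component has a steep slope. A component that only shifts the intercept is harmless at $z$. We therefore perturb the law of the data by planting a steep component at one of many possible distances from $\beta^*$. The optimality conditions of (1.1) force the NPMLE to find it. When the distance is chosen at random, the planted model is asymptotically indistinguishable from the true one. Hence the NPMLE finds a steep component under the true model too.

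## 4 Conclusions

Under Assumption 1.1, the nearly parametric guarantee of Jiang and Guntuboyina extends to every point of the design region and to $K=\mathbb R^p$. It extends to no point outside that region. There, a constraint of radius $o(\sqrt{\log n})$ preserves the rate $n^{-1+o(1)}$, while the unconstrained NPMLE loses a power of $n$. A radius that grows slowly to infinity thus avoids the loss without knowledge of $R$.

Our results are asymptotic, and the discrepancy that proves (3.2) lies in the tail of the predictive density. We prove (3.2) at point masses, which suffices to determine the worst-case exponent. We leave open whether it holds at every compactly supported $G^*$.

## Appendix A Accuracy on the design region

In all proofs we rescale so that $\sigma=1$ and take $n$ large. Put
$$\ell=\log n,\qquad b=\sqrt{2\ell},\qquad M=\sqrt p\,R,\qquad \Psi=e^{\operatorname{arccosh}\lambda},\qquad E_n=e^{C\sqrt\ell}.$$
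The positive constants $c,C$, including the one in $E_n$, may change from line to line. They depend only on fixed parameters, and not on $n$ or on $G^*\in\mathcal G_R$. Since $|\beta|\le M$ on the support of $G^*$,
$$e^{-C(1+|y|)}\le f^*_x(y)/\phi(y)\le e^{C(1+|y|)}\qquad\text{for }x\in S\cup\{z\}.\tag{A.1}$$

Let $\Omega=S\times[-2\ell^2,2\ell^2]$. Let $\mathcal F$ be the class of functions $f^H$, where $H$ is a subprobability measure on $\{|\beta|\le\ell^2\}$.

**Lemma A.1.** *(i) In the supremum norm on $\Omega$, the class $\mathcal F$ has an $n^{-10}$-net of log-cardinality at most $\ell^C$.*

*(ii) If $g\in\mathcal F$ and $\int\mathfrak H^2(g_x,f^*_x)d\mu\le\ell^{C}/n$, then $|\sqrt g-\sqrt{f^*}|\le\ell^{C'}/\sqrt n$ on $\Omega$ for some constant $C'$.*

*Proof.* Partition $\Omega$ into at most $\ell^C$ boxes with sides between $\ell^{-3}/2$ and $\ell^{-3}$. On the complex polydisc of radius $\ell^{-2}$ about the center of a box, $|\operatorname{Im}(y-x^\top\beta)|\le2$ whenever $|\beta|\le\ell^2$. Hence every $g\in\mathcal F$ is bounded by $e^2$ there. By Cauchy's estimates, the Taylor polynomial of $g$ of degree $\lceil\ell\rceil$ approximates $g$ on the box to within $e^2\sum_{k>\ell}(p/\ell)^k\le n^{-11}$. These piecewise polynomials lie in the unit ball of a normed space of dimension at most $\ell^C$. The volume bound for covering numbers gives (i).

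By Markov's polynomial inequality, the modulus of a polynomial of degree $\lceil\ell\rceil$ on a box exceeds half its maximum on a sub-box of relative side $c\ell^{-2}$. So its maximum modulus is at most $\ell^C$ times its mean modulus. We apply this to the approximant of $g-f^*$.

Since $|\nabla\log f^*|\le C\ell^2$ on $\Omega$, the function $f^*$ varies by a bounded factor on each box. Moreover,
$$|g-f^*|\le2\sqrt{f^*}\,|\sqrt g-\sqrt{f^*}|+(\sqrt g-\sqrt{f^*})^2.$$
The Cauchy–Schwarz inequality now gives $|g-f^*|\le\ell^C(\sqrt{f^*/n}+1/n)$ on $\Omega$. Treating $f^*\ge1/n$ and $f^*<1/n$ separately proves (ii). □

The next lemma follows the usual likelihood ratio argument (Wong and Shen, 1995), with an extra step for distant components.

**Lemma A.2.** *With probability at least $1-1/n$, every probability measure $G$ with $P_n\log(f^G/f^*)\ge0$ satisfies*
$$G\{|\beta|>\ell^2\}\le\frac{\ell^C}n,\qquad\sup_{S\times\mathbb R}\big|\sqrt{f^G}-\sqrt{f^*}\big|\le\frac{\ell^C}{\sqrt n}.\tag{A.2}$$

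*Proof.* Write $f^G=g+\tilde g$, where $g\in\mathcal F$ and $\tilde g$ is the contribution of $\{|\beta|>\ell^2\}$. Let $w$ be the mass of that set and let $\mathfrak d^2=\int\mathfrak H^2(g_x,f_x^*)d\mu$. By concavity of the logarithm,
$$0\le P_n\log\frac{f^G+f^*}{2f^*}\le P_n\log\frac{g+f^*}{2f^*}+P_n\log\Big(1+\frac{\tilde g}{f^*}\Big).\tag{A.3}$$
Put $Y=\sqrt{6\ell}$. With probability $1-n^{-2+o(1)}$ all $|y_i|\le Y$, and then $f^*\ge n^{-4}$ at every observation.

For the first term in (A.3), use $|\sqrt{(g+f^*)/2}-\sqrt{f^*}|\ge|\sqrt g-\sqrt{f^*}|/4$ to get
$$P\sqrt{(g+f^*)/(2f^*)}\le1-w/4-\mathfrak d^2/32.$$
Markov's inequality and a union bound over the net of Lemma A.1 give, with probability at least $1-n^{-2}$,
$$P_n\log\frac{g+f^*}{2f^*}\le-\frac w2-\frac{\mathfrak d^2}{16}+\frac{\ell^C}n.\tag{A.4}$$
Members of $\mathcal F$ have mass at most $n^{-10}$ outside $\Omega$. Passing to a nearest net point therefore changes $w$, $\mathfrak d^2$ and the left side by $o(1/n)$. So (A.4) holds on all of $\mathcal F$.

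For the second term, note that $P\{|y|\le Y,\ f^*<\ell^3/n\}\le2Y\ell^3/n$. By Chernoff's bound, with probability at least $1-n^{-2}$ at most $\ell^C$ observations fall in this set. Each contributes at most $n^{-1}\log(1+n^4)$. For the other observations we use $\log(1+\tilde g/f^*)\le\tilde g/f^*$.

Fix an $\ell^{-2}$-net of $\{|v|=1\}$ of size at most $\ell^C$. If $|\beta|>\ell^2$ and $v$ is a net point nearest to $\beta/|\beta|$, then
$$f_x^\beta(y)\le\mathbb I\{|x^\top v|\le3Y/\ell^2\}+n^{-3}\qquad\text{for }x\in S,\ |y|\le Y.$$
This slab has $\mu$-measure at most $CY/\ell^2$. Indeed, either $|x^\top v|\ge1/2$ on $S$, or $|v_i|\ge1/(4d)$ for some $i\ge1$. The variable
$$\mathbb I\{|x^\top v|\le3Y/\ell^2,\ |y|\le Y,\ f^*\ge\ell^3/n\}/f^*$$
therefore lies in $[0,n/\ell^3]$ and has mean $O(1/\ell)$. By Chernoff's bound, its sample mean is at most $1/8$ for all net points, except with probability $\ell^Ce^{-c\ell^3}$. Thus the second term in (A.3) is at most $w/4+\ell^C/n$.

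It follows that $w+\mathfrak d^2\le\ell^C/n$. Lemma A.1(ii) controls $g$ on $\Omega$. Outside $\Omega$ both $g$ and $f^*$ are below $1/n$, and $\tilde g\le w$ everywhere. This proves (A.2). □

We next turn (A.2) into information about $G$. The Hermite expansion $\phi(y-A)/\phi(y)=\sum_kA^k\mathrm{He}_k(y)/k!$ shows that, for a compactly supported signed measure $\nu$,
$$\int\frac{(f_x^\nu)^2}{\phi}dy=\sum_{k\ge0}\frac1{k!}\Big(\int(x^\top\beta)^kd\nu\Big)^2.\tag{A.5}$$
Define the nondecreasing function
$$\omega(A)=\max_{0\le y\le b}e^{y^2/4-(y-A)_+^2/2}=\begin{cases}e^{A^2/2},&0\le A\le b/2,\\ \sqrt n\,e^{-(b-A)_+^2/2},&A\ge b/2.\end{cases}$$
It changes by a factor of at most $e^b$ over a unit interval. For $x\in S$ and $|y|\le b$,
$$f^\beta_x(y)/\sqrt{\phi(y)}\le e^{y^2/4-(|y|-|\beta|)_+^2/2}\le\omega(|\beta|).\tag{A.6}$$

Fix a sequence $a_0$ with $\sqrt\ell\,(\log\ell)^{-1/4}\le a_0=o(\sqrt\ell)$. Let $G_0$ be the restriction of $G$ to $\{|\beta|\le a_0\}$, and put $m_k(x)=\int(x^\top\beta)^kd(G_0-G^*)$.

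**Lemma A.3.** *If $G$ satisfies (A.2), then*
$$\int_{|\beta|>a_0}\omega(|\beta|)\,dG\le E_n/\sqrt n.\tag{A.7}$$
*Moreover, uniformly over $x\in S\cup\{z\}$,*
$$|m_k(x)|\le E_n\Psi^k\sqrt{k!/n}\quad\text{for all }k\ge0,\tag{A.8}$$
$$|f_x^{G_0}(y)-f^*_x(y)|\le n^{-1/2+o(1)}\phi(y)\quad\text{for }|y|\le b.\tag{A.9}$$

*Proof.* For $x\in S$, (A.1) and (A.2) give
$$|f^G-f^*|\le E_n\sqrt{\phi/n}\ \text{ for }|y|\le b,\qquad f^G+f^*\le E_n/n\ \text{ for }|y|\ge b.\tag{A.10}$$

*Step 1: the region $|\beta|>b/2$.* For each $\beta$ there are a vertex $x$ and a sign with $\pm x^\top\beta=|\beta|$. If $b/2<|\beta|\le b$, then $f_x^\beta(\pm b)=\omega(|\beta|)/\sqrt{2\pi n}$. If $b<|\beta|\le\ell^2$, then $f^\beta_x$ gives mass at least $1/3$ to $\{b\le|y|\le2\ell^2\}$. Sum the second bound in (A.10) over vertices and signs, and use (A.2) for $|\beta|>\ell^2$. This gives $\int_{|\beta|>b/2}\omega\,dG\le E_n/\sqrt n$.

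*Step 2: moments.* Let $G_1$ be the restriction of $G$ to $\{|\beta|\le b/2\}$. By Step 1, (A.6) and (A.10), $|f^{G_1}-f^*|/\sqrt\phi\le E_n/\sqrt n$ for $|y|\le b$.

For $|A|\le b/2$ and $y\ge b$, the logarithmic derivative of $\phi(y-A)/\sqrt{\phi(y)}$ is $A-y/2\le-(y-b)/2$. Using (A.10) at $y=\pm b$, we get $(f^{G_1}+f^*)/\sqrt\phi\le E_nn^{-1/2}e^{-(|y|-b)^2/4}$ for $|y|\ge b$. Now (A.5) yields
$$\Big|\int(x^\top\beta)^kd(G_1-G^*)\Big|\le E_n\sqrt{k!/n}\qquad\text{for }x\in S,\ k\ge0.\tag{A.11}$$

*Step 3: proof of (A.7).* For $a_0\le A\le b/2$, let $k$ be the even integer in $(A^2-2,A^2]$. Apply Markov's inequality at the vertices, and then Stirling's formula:
$$G_1\{|\beta|\ge A\}\le2^dA^{-k}\big(M^k+E_n\sqrt{k!/n}\big)\le E_nn^{-1/2}e^{-A^2/2}.$$
Here we used $(M/A)^k\le\exp(-c\ell\sqrt{\log\ell})$. Summing over shells of unit width and adding Step 1 proves (A.7).

*Step 4: proof of (A.8).* Since $A^k\le\sqrt{k!}\,e^{A^2/2}$, (A.7) and (A.11) give $\sup_S|m_k|\le E_n\sqrt{k!/n}$. By Chebyshev's extremal property, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has modulus at most $T_k(\lambda)\le\Psi^k$ at $\lambda$. Here $T_k$ is the Chebyshev polynomial. Apply this to $u\mapsto m_k(1,uz_1/\lambda,\dots,uz_d/\lambda)$.

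*Step 5: proof of (A.9).* Fix $\theta\in(0,1/2)$. Mehler's formula states that
$$\sum_k\theta^k\mathrm{He}_k(y)^2/k!=(1-\theta^2)^{-1/2}e^{\theta y^2/(1+\theta)}.$$
Hence $|\mathrm{He}_k(y)|\le2\sqrt{k!}\,\theta^{-k/2}n^\theta$ for $|y|\le b$. Consider the series $(f_x^{G_0}-f^*_x)/\phi=\sum_km_k(x)\mathrm{He}_k/k!$. By (A.8), the terms with $k\le\theta\ell$ total at most $E_nn^{-1/2+\theta+\theta\log(\Psi/\sqrt\theta)}$.

For $k>\theta\ell$, use $|m_k|\le2(\lambda a_0)^k$. The $k$th term is then at most $4n^\theta\{\lambda a_0\sqrt e/(\theta\sqrt\ell)\}^k$. Since $a_0=o(\sqrt\ell)$, the sum of these terms is smaller than every power of $n$. As $\theta$ is arbitrary, (A.9) follows. □

Finally, if $H$ is a subprobability measure on $\{|\beta|\le A\}$ with $M\le A\le b/\lambda$, then (A.1) gives
$$\mathfrak H^2(f_z^H,f_z^*)\le E_n\int_{|y|\le b}\frac{(f^H_z-f^*_z)^2}{\phi}dy+4e^{-(b-\lambda A)^2/2}.\tag{A.12}$$

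## Appendix B Minimax risk

*Proof of Theorem 2.1.* Fix $\epsilon\in(0,1)$. Note that $\log E_n=o(\ell/\log\ell)$.

*Upper bound.* Here $\hat G=\hat G_0$. Let $k=\lceil(1+\epsilon)\ell/\log\ell\rceil$, so that $k!=n^{1+\epsilon+o(1)}$. On the event of Lemma A.2, (A.5), (A.8) and (A.12) give
$$\mathfrak H^2(f_z^{\hat G},f^*_z)\le E_n\Big(\frac{\Psi^{2k}}n+\sum_{j>k}\frac{(\lambda M)^{2j}}{j!}\Big)\le\frac{E_n\Psi^{2k}}n.$$
The complementary event adds at most $2/n$ to the risk.

*Lower bound.* After permuting and reflecting the coordinates of $t$, we may assume $z_1=\lambda$. Now let $k=\lfloor(1-\epsilon)\ell/\log\ell\rfloor$. Write $T_k(u)=\sum_jc_ju^j$, where $|c_j|\le3^k$.

On polynomials in $(\beta_0,\beta_1)$ of degree at most $2k$, define a linear functional. It sends $\beta_0^{k-j}\beta_1^j$ to $c_j/\binom kj$ and sends monomials of every other degree to zero. The coefficients of such a polynomial are at most $C^k$ times its supremum on $[-R/2,R/2]^2$. So the functional has norm at most $C^k$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu=\nu_+-\nu_-$ on that square, with total variation $\|\nu\|\le C^k$. Setting the other coordinates of $\beta$ to zero, we have
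$$\int(x^\top\beta)^jd\nu=T_k(t_1)\,\mathbb I\{j=k\}\qquad\text{for }0\le j\le2k.$$

Put $w=\frac14\sqrt{k!/n}$, so that $w\|\nu\|\le n^{-\epsilon/2+o(1)}\le1$. The measures $G_\pm=(1-w\|\nu\|/2)\delta_0+w\nu_\pm$ lie in $\mathcal G_R$ and satisfy $f^{G_\pm}\ge\phi/2$. For $x\in S$, (A.5) gives
$$\mathfrak H^2(f_x^{G_+},f_x^{G_-})\le\frac{w^2}2\Big(\frac1{k!}+C^{k}\sum_{j>2k}\frac{M^{2j}}{j!}\Big)\le\frac1{16n}.$$
The two laws of the sample are therefore within $1/4$ in total variation.

For real $A$,
$$\int\mathrm{He}_k(y)^2\phi(y-A)dy=k!\sum_j\binom kj\frac{A^{2j}}{j!}\le k!\,e^{2|A|\sqrt k}.$$
By the Cauchy–Schwarz inequality,
$$wT_k(\lambda)=\int\mathrm{He}_k\,(f_z^{G_+}-f_z^{G_-})\,dy\le2\sqrt{k!}\,e^{\lambda M\sqrt k}\,\mathfrak H(f_z^{G_+},f_z^{G_-}).$$
Since $T_k(\lambda)\ge\Psi^k/2$, Le Cam's two-point argument bounds the minimax risk below by $\Psi^{2k}/(nE_n)$. Letting $\epsilon\downarrow0$ in both bounds completes the proof. □

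## Appendix C Upper bounds for general constraint sets

*Proof of Theorem 3.1.* On the event of Lemma A.2, every NPMLE satisfies (A.2). Integrate the pointwise bound over $|y|\le2\ell^2$. Both densities have mass at most $\ell^C/n$ outside this interval, so (a) follows.

By (A.9) and (A.12),
$$\mathfrak H^2(f_z^{\hat G_0},f^*_z)\le n^{-1+o(1)}.\tag{C.1}$$
Choosing $a_0\ge\sup_K|\beta|$ gives (c).

For (b), split $\{|\beta|>a_0\}$ into $\{|\beta|>b\}$ and the shells $\{\max(a_0,A-1)<|\beta|\le A\}$, for $A=b,b-1,\dots$. Let $g_j$ be their contributions to $f_z^{\hat G}$. Adding the same nonnegative function to both arguments cannot increase $\mathfrak H$. Hence
$$\mathfrak H(f_z^{\hat G},f_z^*)\le\mathfrak H(f_z^{\hat G_0},f_z^*)+\sum_j\mathfrak H(f_z^*+g_j,f_z^*).$$
There are $O(b)$ terms. The set $\{|\beta|>b\}$ has mass at most $E_n/n$ by (A.7), which bounds the square of its term.

A shell with outer radius $A$ has mass at most $E_n/(\sqrt n\,\omega(A))$. For $\theta\in[0,1]$ we have $(\sqrt{f+g}-\sqrt f)^2\le\min(g,g^2/f)\le g^{1+\theta}f^{-\theta}$, and
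$$\phi(y-B)^{1+\theta}\phi(y)^{-\theta}=e^{\theta(1+\theta)B^2/2}\phi(y-(1+\theta)B).$$
Since $|z^\top\beta|\le\lambda A$ on the shell, Jensen's inequality and (A.1) give
$$\mathfrak H^2(f_z^*+g_j,f_z^*)\le E_n\Big(\frac{e^{\theta\lambda^2A^2/2}}{\sqrt n\,\omega(A)}\Big)^{1+\theta}.$$

If $A\le b/2$, take $\theta=\lambda^{-2}$ to get $E_nn^{-\alpha}$. If $A=qb$ with $1/2\le q\le1$, take $\theta=\lambda^{-2}(1-q)/q$. The expression in parentheses is then $n^{-q}$, and $q(1+\theta)=q+(1-q)\lambda^{-2}\ge\alpha$. With (C.1), this proves (b). □

## Appendix D Spurious components

This appendix proves Theorem 3.2. Replacing $y$ by $y-x^\top\beta^*$, we assume $\beta^*=0$, so that $f^*=\phi$. As before, we assume $z_1=\lambda$. Norms and inner products are those of $L^2(P)$ unless stated otherwise.

Fix $\delta\in(0,1/3)$ with $\bar q:=(1+\delta)\sqrt r<1/2$, and put
$$a=\sqrt{2r\ell},\qquad D=\{\beta:(1-\delta)a\le|\beta|\le(1+\delta)a\}\subseteq K.$$
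We have $\langle f^\beta/\phi,f^{\beta'}/\phi\rangle=\int e^{(x^\top\beta)(x^\top\beta')}d\mu$. Define
$$N_\beta^2=\int e^{(x^\top\beta)^2}d\mu,\qquad s_\beta=\frac{f^\beta}{N_\beta\,\phi},\qquad\pi_\beta(x)=\frac{e^{(x^\top\beta)^2}}{N_\beta^2}.$$
Each $s_\beta$ is a positive unit vector. Under $s_\beta^2\,dP$, the regressor has law $\pi_\beta\,d\mu$, and $y\mid x\sim N(2x^\top\beta,1)$.

For $\beta\in D$, let $L_\beta=\prod_{i=1}^d(1+a|\beta_i|)$. Consider the box with sides $(1+a|\beta_i|)^{-1}$ at a vertex that maximizes $|x^\top\beta|$. On this box $(x^\top\beta)^2\ge|\beta|^2-C$. On all of $S$, $(x^\top\beta)^2\le|\beta|^2-|\beta|(|\beta|-|x^\top\beta|)$. Therefore
$$ce^{|\beta|^2}/L_\beta\le N_\beta^2\le e^{|\beta|^2},\qquad\pi_\beta(x)\le CL_\beta\,e^{-a(|\beta|-|x^\top\beta|)/2}.\tag{D.1}$$

Let $\gamma=(1/2-\bar q)^2$, and fix $\kappa\in(2\bar q,1)$ with $1-\kappa^2\le\gamma/4$. Put
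$$I=\mathbb I\{|y|\le\kappa b\},\qquad\bar s_\beta=s_\beta I,\qquad Z(\beta)=\sqrt n\,(P_n-P)\bar s_\beta.$$
If $\beta\in D$ and $|\beta|=qb$, then $N_\beta=n^{q^2+o(1)}$, and $s_\beta\le n^{2q-2q^2+o(1)}$ for $|y|\le b$. Hence, uniformly on $D$,
$$\sup_{|y|\le b}s_\beta\le n^{1/2-\gamma},\qquad\|s_\beta-\bar s_\beta\|\le n^{-c},\qquad Ps_\beta=1/N_\beta\le n^{-c}.\tag{D.2}$$
For $|y|\le b$ and $|\beta|\le b$, $\log s_\beta$ is $Cb$-Lipschitz in $\beta$. Moving $\beta\in D$ by $n^{-2}$ thus changes $\bar s_\beta$ by $o(1/n)$ in supremum norm.

We shall use Lemma 19.33 of van der Vaart (2000). For a finite class $\mathcal H$ of bounded functions and an i.i.d. sample from $Q$, it states that
$$\mathbb E\max_{g\in\mathcal H}|\sqrt n(P_n-Q)g|\le C\max_g\|g\|_{L^2(Q)}\sqrt{\log(1+|\mathcal H|)}+C\max_g\|g\|_\infty\frac{\log(1+|\mathcal H|)}{\sqrt n}.\tag{D.3}$$

The proof rests on three lemmas. Lemma D.1 linearizes the optimality conditions, Lemma D.2 describes the geometry of the $s_\beta$, and Lemma D.3 is the planting argument.

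Given an NPMLE $\hat G$, define
$$\Theta(d\beta)=\sqrt n\,N_\beta\,\mathbb I\{a_0<|\beta|\le b/2\}\,\hat G(d\beta),\qquad h=\int s_\beta\,d\Theta.$$

**Lemma D.1.** *With probability tending to one, every NPMLE satisfies (A.2) and*
$$\langle s_\beta,h\rangle\ge Z(\beta)-1\ \text{ for all }\beta\in D,\qquad\langle s_\beta,h\rangle\le Z(\beta)+1\ \text{ for }\Theta\text{-a.e. }\beta\in D.$$

*Proof.* We work on the event of Lemma A.2. Differentiating the log-likelihood toward $\delta_\beta$ gives $P_n(f^\beta/f^{\hat G})\le1$ for $\beta\in K$. Integrating against $\hat G$ shows that equality holds $\hat G$-a.e. (Lindsay, 1983).

Put $\Delta=f^{\hat G}/\phi-1$. Then
$$\frac{\sqrt n}{N_\beta}\Big(P_n\frac{f^\beta}{f^{\hat G}}-1\Big)=Z(\beta)-\sqrt n\langle\bar s_\beta,\Delta\rangle+R_1-R_2+R_3-R_4,$$
where
$$R_1=\sqrt n\,P_n\frac{\bar s_\beta\Delta^2}{1+\Delta},\qquad R_2=\sqrt n\,(P_n-P)(\bar s_\beta\Delta),$$
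$$R_3=\sqrt n\,P_n\frac{s_\beta-\bar s_\beta}{1+\Delta},\qquad R_4=\sqrt n\,P(s_\beta-\bar s_\beta).$$
It suffices to show that each $R_i$ is $o_P(1)$ and that $\sqrt n\langle\bar s_\beta,\Delta\rangle=\langle s_\beta,h\rangle+o(1)$, uniformly in $\beta\in D$ and in $\hat G$.

*The term $R_1$.* By (A.2), $\Delta^2\le\ell^C/(n\phi)\le n^{-c}$ for $|y|\le\kappa b$. Thus $R_1\le\ell^Cn^{-\gamma}P_n(I/\phi)$, and $P(I/\phi)\le2b$.

*The term $R_2$.* Write $f^{\hat G}=g+\tilde g$ as in Lemma A.2. Since $\tilde g\le\ell^C/n$, the contribution of $\tilde g$ is at most $\ell^Cn^{-\gamma}(P_n+P)(I/\phi)$. The remaining function belongs to the nonrandom class
$$\{\bar s_\beta\,(g/\phi-1):\ \beta\in D,\ g\in\mathcal F,\ I\,|g/\phi-1|\le n^{-c}\}.$$
Its members have $L^2$ norm at most $n^{-c}$ and supremum norm at most $n^{1/2-\gamma}$. By Lemma A.1(i), the class has a $1/n$-net in supremum norm of log-cardinality at most $\ell^C$. So (D.3) gives $R_2=o_P(1)$.

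*The term $R_3$.* With probability tending to one, all $|y_i|\le b$, and at most $n^{1-\kappa^2}$ observations have $|y_i|>\kappa b$. The optimality condition at $(y_i,0,\dots,0)\in K$ gives $f^{\hat G}_{x_i}(y_i)\ge\phi(0)/n$. Hence $1/(1+\Delta)\le n^{1-\kappa^2}$ at those observations. By (D.2), $R_3\le n^{2(1-\kappa^2)-\gamma}\le n^{-\gamma/2}$.

*The term $R_4$.* If $|\beta|=qb$, then $R_4\le n^{1/2-q^2-(\kappa-q)^2+o(1)}$. Also $q^2+(\kappa-q)^2\ge\frac12+2\gamma-2(1-\kappa)\ge\frac12+\gamma$.

*The linear term.* Split $\hat G$ at $|\beta|=a_0$ and $|\beta|=b/2$. By (A.9), $f^{\hat G_0}/\phi-1$ contributes at most $n^{o(1)}Ps_\beta=o(1)$.

The middle part contributes $\langle\bar s_\beta,h\rangle$. In that range $N_{\beta'}\le\omega(|\beta'|)$, so (A.7) gives $\|h\|\le E_n$. By (D.2), $\langle\bar s_\beta,h\rangle=\langle s_\beta,h\rangle+o(1)$.

For $A>b/2$, the function $y^2/4-(y-A)_+^2/2$ increases on $[0,b]$, with derivative at least $(b-y)/2$ on $[\kappa b,b]$. Thus (A.6) gives $\|If^{\beta'}/\phi\|\le n^{-c}\omega(|\beta'|)$ for $|\beta'|>b/2$. By (A.7), the outer part contributes $o(1)$. □

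Fix $v\in\mathbb R^p$ with positive coordinates, $|v|=1$ and $v_1=1-\delta/2$. Let $\mathbf 1=(1,\dots,1)\in S$.

**Lemma D.2.** *Let $\beta^\circ=a^\circ v\in D$ with $a^\circ>0$, and put $\rho(\beta)=\langle s_\beta,s_{\beta^\circ}\rangle$.*

*(i) For $\beta\in D$,*
$$\rho(\beta)\le C\exp\big(-\big||\beta|-a^\circ\big|-|\mathbf 1^\top\beta-a^\circ|\big)\prod_{i=1}^d\Big(\frac{1+a|\beta_i|}{a^2}\Big)^{1/2}.$$

*(ii) For $m\ge1$ and $0<\varepsilon\le1$, the set $\{\beta\in D:\rho(\beta)\ge e^{-m}\}$ can be partitioned into at most $(Cm/\varepsilon)^{d+2}$ Borel sets, on each of which $\|s_\beta-s_{\beta'}\|\le\varepsilon$.*

*Proof.* Let $U=\sum_{i=1}^d(1-t_i)$. All coordinates of $v$ are positive, so $1-|x^\top v|\ge cU$ on $S$. The computation leading to (D.1) then gives
$$N_{\beta^\circ}^2\asymp a^{-2d}e^{(a^\circ)^2},\qquad\pi_{\beta^\circ}\le Ca^{2d}e^{-ca^2U}.\tag{D.4}$$
We have
$$\rho(\beta)=\int\sqrt{\pi_\beta\pi_{\beta^\circ}}\ e^{-(x^\top\beta-x^\top\beta^\circ)^2/2}d\mu.$$
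For every $x\in S$,
$$\big||\beta|-a^\circ\big|+|\mathbf 1^\top\beta-a^\circ|\le(|\beta|-|x^\top\beta|)+2|x^\top\beta-x^\top\beta^\circ|+CaU.$$
By (D.1) and (D.4), the integrand times the exponential of the right side is at most $CL_\beta^{1/2}a^de^{-ca^2U}$. This integrates to at most $CL_\beta^{1/2}a^{-d}$, which proves (i).

For (ii), work in one closed orthant, with signs $\varsigma_0,\dots,\varsigma_d$. Its intersection with $D$ is convex. With $t_0=1$, put $u_i=1-\operatorname{sign}(x^\top\beta)\varsigma_it_i$. Then $u_0\in\{0,2\}$, $u_i\in[0,2]$, and $|\beta|-|x^\top\beta|=\sum_{i=0}^d|\beta_i|u_i$.

By (D.1), under $\pi_\beta\,d\mu$ the vector $u$ has density at most $CL_\beta\exp(-\frac a2\sum_i|\beta_i|u_i)$ with respect to counting measure times Lebesgue measure. Hence
$$(\mathbb Eu_0^2)^{1/2}\le Ce^{-a|\beta_0|/4},\qquad(\mathbb Eu_i^2)^{1/2}\le\frac C{1+a|\beta_i|}\quad(i\ge1).$$

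Differentiating the inner product in a direction $\eta$ gives
$$\|\partial_\eta s_\beta\|^2=\mathbb E(x^\top\eta)^2+\operatorname{Var}\{(x^\top\beta)(x^\top\eta)\},$$
again under $\pi_\beta\,d\mu$. Let $\Gamma=\sum_i\varsigma_i\eta_i$. Then $|x^\top\eta|=|\Gamma-\sum_i\varsigma_i\eta_iu_i|$, and
$$(x^\top\beta)(x^\top\eta)-|\beta|\Gamma=-\Gamma\sum_i|\beta_i|u_i-|x^\top\beta|\sum_i\varsigma_i\eta_iu_i.$$
Consequently,
$$\|\partial_\eta s_\beta\|\le C\Big(|\Gamma|+ae^{-a|\beta_0|/4}|\eta_0|+\sum_{i=1}^d\frac{a|\eta_i|}{1+a|\beta_i|}\Big).$$

Define
$$\Phi(\beta)=\big(|\beta|,\ e^{-a|\beta_0|/4},\ \log(1+a|\beta_1|),\dots,\log(1+a|\beta_d|)\big).$$
Each coordinate of $\Phi$ is monotone along segments in the orthant. Integrating the derivative bound gives $\|s_\beta-s_{\beta'}\|\le C|\Phi(\beta)-\Phi(\beta')|$. By (i), on $\{\rho\ge e^{-m}\}$ each of the $d+2$ coordinates of $\Phi$ lies in an interval of length $Cm$. A grid in these coordinates proves (ii). □

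Set
$$\tau=(\log\ell)^{1/4},\qquad J=\lfloor\ell^{1/4}\rfloor,\qquad\beta^j=(a+j\ell^{1/8})v,\qquad\rho_j(\beta)=\langle s_\beta,s_{\beta^j}\rangle$$
for $1\le j\le J$. Then $|\beta^j|=(1+o(1))a$ uniformly in $j$, so $\beta^j\in D$.

**Lemma D.3.** *With probability tending to one, there is a $j\le J$ such that, for all integers $m\ge1$,*
$$|Z(\beta)-\tau\rho_j(\beta)|\le\sqrt\tau\,m^3\qquad\text{whenever }\beta\in D\text{ and }\rho_j(\beta)\ge e^{-m}.\tag{D.5}$$

*Proof.* Define probability measures $Q_j$ by
$$dQ_j/dP=1+\tau n^{-1/2}(\bar s_{\beta^j}-P\bar s_{\beta^j}).$$
By (D.2), this density lies in $[1/2,2]$. With $\xi(\beta)=\sqrt n(P_n-Q_j)\bar s_\beta$, (D.2) also gives, uniformly on $D$,
$$Z(\beta)=\xi(\beta)+\tau\operatorname{Cov}_P(\bar s_\beta,\bar s_{\beta^j})=\xi(\beta)+\tau\rho_j(\beta)+o(1).$$

We claim that, for a sample from $Q_j$,
$$\mathbb E\sup\{|\xi(\beta)|:\beta\in D,\ \rho_j(\beta)\ge e^{-m}\}\le Cm.\tag{D.6}$$
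First replace the index set by an $n^{-2}$-net of size at most $n^C$. This changes the supremum by $o(1)$. Within that finite set, choose $2^{-i}$-nets for the distance $\|s_\beta-s_{\beta'}\|$, for $0\le i\le\lceil\log_2\ell\rceil$. By Lemma D.2(ii), their log-cardinalities are at most $C\min(m+i,\ell)$.

Link each point to the finest net, and each net to the next coarser one. Apply (D.3) to the coarsest net and to each family of links, using $\|\cdot\|_{L^2(Q_j)}\le\sqrt2\|\cdot\|$. The total is at most
$$C\sum_{i\ge0}2^{-i}\sqrt{m+i}+C\ell^{-1/2}+Cn^{-\gamma}\ell\log\ell\le Cm.$$
This proves (D.6). By Markov's inequality, (D.5) fails for the index $j$ with $Q_j^n$-probability at most $C\tau^{-1/2}\sum_mm^{-2}=o(1)$.

The event in the lemma therefore has probability tending to one under $\bar Q=J^{-1}\sum_jQ_j^n$. By Lemma D.2(i), $\rho_j(\beta^k)\le Ce^{-\ell^{1/8}}$ for $j\ne k$. Hence
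$$\int\Big(\frac{d\bar Q}{dP^n}\Big)^2dP^n=\frac1{J^2}\sum_{j,k}\Big(1+\frac{\tau^2}n\operatorname{Cov}_P(\bar s_{\beta^j},\bar s_{\beta^k})\Big)^n\le\frac{e^{\tau^2}}J+\exp\big(C\tau^2e^{-\ell^{1/8}}\big)\to1.$$
So the total variation distance between $\bar Q$ and $P^n$ tends to zero, and the event has probability tending to one under $P^n$ as well. □

*Proof of Theorem 3.2.* Work on the events of Lemmas D.1 and D.3. The rest of the argument is deterministic. For the index $j$ in (D.5), write $\beta^\circ=\beta^j=a^\circ v$, $s^\circ=s_{\beta^\circ}$ and $\rho=\rho_j$.

*Step 1: a part of $h$ is close to $\tau s^\circ$.* If $|\beta|\le b/2$ and $\beta\notin D$, then (D.4) gives
$$N_\beta\,\rho(\beta)\le\ell^Ce^{|\beta|a^\circ-(a^\circ)^2/2}=\ell^C\omega(|\beta|)e^{-(|\beta|-a^\circ)^2/2}\le n^{-c}\omega(|\beta|).$$
So $\int_{D^c}\rho\,d\Theta=o(1)$ by (A.7).

For a Borel set $B\subseteq D$, put $h_B=\int_Bs_\beta\,d\Theta$. Since $0\le h_B\le h$, Lemma D.1 gives
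$$\|h_B\|^2\le\langle h_B,h\rangle\le\int_B(Z+1)\,d\Theta.\tag{D.7}$$

Let $D_m=\{\beta\in D:e^{-m}<\rho(\beta)\le e^{1-m}\}$. By Lemma D.2(ii) with $\varepsilon=1$, $D_m$ splits into at most $Cm^{d+2}$ sets $B$ on which $\langle s_\beta,s_{\beta'}\rangle\ge1/2$. For each of them, (D.5) and (D.7) give $\Theta(B)^2/2\le3\tau m^3\,\Theta(B)$. Thus $\Theta(D_m)\le C\tau m^{d+5}$.

Let $m_0=\lceil\log\tau\rceil$ and $V=\bigcup_{m\le m_0}D_m$. Then
$$\Theta(V)\le C\tau m_0^{d+6},\qquad\int_{D\setminus V}\rho\,d\Theta\le C\tau\sum_{m>m_0}m^{d+5}e^{-m}=o(\tau).$$
Lemma D.1 and (D.5) at $\beta^\circ$ give $\langle h,s^\circ\rangle\ge\tau-\sqrt\tau-1$. Therefore $\langle h_V,s^\circ\rangle\ge\tau-o(\tau)$. On the other hand, (D.5) and (D.7) give
$$\|h_V\|^2\le\tau\langle h_V,s^\circ\rangle+2\sqrt\tau\,m_0^3\,\Theta(V)=\tau\langle h_V,s^\circ\rangle+o(\tau^2).$$
Expanding the square, we obtain
$$\|h_V-\tau s^\circ\|^2\le\tau^2-\tau\langle h_V,s^\circ\rangle+o(\tau^2)\le o(\tau^2).\tag{D.8}$$

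*Step 2: steep components are necessary.* Let $W=\{\beta\in D:\beta_1\ge(1-\delta)a\}$. We show that $\Theta(W)>1$. Suppose not. Then $g=h_{V\setminus W}/\tau$ satisfies $\|g-s^\circ\|=o(1)$ by (D.8).

Consider the box
$$\mathcal B=\{(t,y):\ 0\le1-t_i\le a^{-2}\text{ for }1\le i\le d,\ \ |y-2a^\circ|\le1\}.$$
By (D.4), $\pi_{\beta^\circ}\ge ca^{2d}$ on $\mathcal B$. Also $x^\top\beta^\circ=a^\circ+O(1/a)$ there. Hence $\|s^\circ\mathbb I_{\mathcal B}\|\ge c$.

For a function $F$, let $F^-$ denote its value after $t_1$ is decreased by $a^{-2}$. Direct calculation gives
$$\log(s_\beta^-/s_\beta)=-a^{-2}\beta_1(y-x^\top\beta)-a^{-4}\beta_1^2/2.$$
For $\beta\in V$, Lemma D.2(i) gives $\mathbf 1^\top\beta=a^\circ+O(m_0)$, so $y-x^\top\beta=(1+o(1))a$ on $\mathcal B$. Thus $s_\beta^-=e^{-\beta_1/a+o(1)}s_\beta$ on $\mathcal B$, uniformly over $V$.

We have $\beta_1/a<1-\delta$ on $V\setminus W$, whereas $\beta_1^\circ/a\to1-\delta/2$. With $c_1=e^{-1+3\delta/4}$, it follows that $g^-\ge c_1g$ and $(s^\circ)^-\le(c_1-c)s^\circ$ on $\mathcal B$. Therefore
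$$(g-s^\circ)^--c_1(g-s^\circ)\ge c\,s^\circ\qquad\text{on }\mathcal B.$$
The design density is bounded above and below, so the left side has norm at most $C\|g-s^\circ\|=o(1)$ on $\mathcal B$. The norm of the right side is bounded away from zero. This contradiction shows that $\Theta(W)>1$.

*Step 3: proof of (3.1).* By the definition of $\Theta$ and (D.1),
$$\hat G(W)\ge n^{-1/2-(1+\delta)^2r}.$$
Every $\beta\in W$ satisfies $z^\top\beta\ge\lambda\beta_1-\lambda(|\beta|-\beta_1)\ge\lambda(1-3\delta)a$. Choosing $\delta$ small gives (3.1).

*Step 4: proof of (3.2).* Take $r=1/\{2(1+\lambda^2)\}$, which is less than $1/4$ because $\lambda>1$. Then $2\lambda\sqrt r=1/\sqrt\alpha$. Let $q=\sqrt{\alpha+\epsilon}$, and note that $q>\lambda\sqrt r$.

The true density $f_z^*=\phi$ gives $[qb,\infty)$ mass at most $n^{-q^2}$. By (3.1) with a small $\epsilon'$ in place of $\epsilon$, the fitted density gives this half-line mass at least
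$$n^{-\{1/2+r+(q-\lambda\sqrt r)^2\}-C\epsilon'}.$$
Moreover,
$$q^2-\{1/2+r+(q-\lambda\sqrt r)^2\}=2q\lambda\sqrt r-1=q/\sqrt\alpha-1>0.$$
For small enough $\epsilon'$, the fitted mass is therefore at least $4n^{-q^2}$. The Hellinger distance is at least the difference of the square roots of the masses of any set. Hence
$$\mathfrak H^2(f_z^{\hat G},f_z^*)\ge n^{-q^2}=n^{-\alpha-\epsilon}.\qquad\square$$
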